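# The Cost of Identification by Independence in Biased Sampling Models

Claude

*Autonomous unpublished manuscript*

Gill and Wellner (1986) proved that, under moment conditions, a distribution $G$ can be estimated at rate $\sqrt n$ from $s$ biased samples whose overlap graph is connected. They also observed that in stratified regression, where the graph has no edges, independence of covariate and error can still identify $G$.

We determine the cost of this substitute for overlap. Let $G$ be a product of finitely many unknown factors. It is sampled equally from $s\ge15$ known strata which partition the space, each of probability at least $1/(300s)$. Suppose that the stratum probabilities stay identified when any set of probability less than $\delta$ is disregarded, where $\delta\le1/(300s)$. In the worst design, their minimax squared $\ell_1$ error is then of order $\min\{1,e^{\Theta(\sqrt s)}/(n\delta)\}$. The lower bound holds in simple linear regression with known slope and interval strata. The upper bound needs no smoothness and does not depend on the number of factors. The proofs use exchanges of coordinates between observations, a covering argument for sumsets, and total unimodularity.

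The last section compares overlapping strata, two strata, and strata that leave gaps.

*AMS Subject Classifications:* Primary 62G05, 62C20. Secondary 62D05, 11P70.

*Key Words and Phrases:* Biased sampling, stratified regression, identifiability, minimax lower bound, direct sum testing.

## 1. Introduction: disconnected designs and the independence submodel.

A *design* consists of a product space $\mathbf X=\mathbf X_1\times\cdots\times\mathbf X_d$ and a known measurable partition $D_1,\dots,D_s$ of it, with $s\ge2$. Write $S(x)=i$ for $x\in D_i$. The unknown distribution is a product $G=G_1\times\cdots\times G_d$, and we observe independent samples, of total size $n$, from

$$F_i=G(\,\cdot\mid D_i),\qquad W_i\equiv G(D_i)>0,\qquad i=1,\dots,s. \tag{1.1}$$

Since $G=\sum W_iF_i$, the problem is to estimate $W=(W_1,\dots,W_s)$. Put $W_*=\min_i W_i$.

This is a submodel of the model of Vardi (1985), with weight functions $1_{D_i}$. The theory of Gill and Wellner (1986) and Gill, Vardi and Wellner (1988) requires the graph of overlapping weights to be connected. Here it has no edges, and without independence the data say nothing about $W$.

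Example 5.6 of Gill and Wellner concerns the regression model of Jewell (1985), in which $Y=\theta^TZ+\epsilon$ is sampled within intervals. For known $\theta$ this is (1.1) with $X=(Z,\epsilon)$. They remark that the parameters are identifiable although connectedness fails, and suggest applying Vardi's method to the two factors in turn. We ask how far their theory can be carried when identifiability of this kind replaces connectedness.

Any design is hard if it is barely identifiable, so we need a quantitative notion. Call a function *additive* if it has the form $a(x)=\sum_j a_j(x_j)$ with measurable $a_j$. For $c\in R^s$, let $c_S$ be the function $x\mapsto c_{S(x)}$. Tilting $G$ by $\exp(c_S)$ leaves every $F_i$ unchanged, and it preserves independence exactly when $c_S$ is a.e. additive. We therefore define the *margin*

$$\delta(G)=\inf\{G(c_S\ne a):\ c\text{ nonconstant},\ a\text{ additive}\}. \tag{1.2}$$

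It is the probability that must be disregarded before such a tilt becomes possible, and it plays the part of a minimum cut in the overlap graph. Corollary 2.1 shows that $G$ is identifiable if and only if $\delta(G)>0$. Taking $c$ to be a unit vector and $a=0$ gives $\delta(G)\le W_*\le1/s$.

With $n/s$ observations from each stratum, let

$$R(n,s,\delta)=\sup_{\text{designs}}\ \inf_{\hat W}\ \sup_G\ E\|\hat W-W\|_1^2. \tag{1.3}$$

The designs have $s$ strata and any finite $d$. The inner supremum is over products $G$ with $\delta(G)\ge\delta$ and $W_*\ge1/(300s)$. Throughout, $C$ denotes an absolute constant which may change from place to place.

**THEOREM 1.1.** *If $s\ge15$, $0<\delta\le1/(300s)$, and $n$ is a multiple of $2s$, then*

$$C^{-1}\min\Big\{1,\frac{2^{\sqrt{2s}}}{n\delta}\Big\}\ \le\ R(n,s,\delta)\ \le\ C\min\Big\{1,\frac{e^{C\sqrt s}}{n\delta}\Big\}. \tag{1.4}$$

Thus the rate $\sqrt n$ survives, but $2^{\sqrt{2s}}$ observations may be too few even when the margin is within a constant factor of its largest possible value. For overlapping strata the corresponding factor is polynomial in $s$ (Example 6.1). For strata that do not cover the space it can be exponential in $s$ (Example 6.3). We do not determine the best constant in the exponent.

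Earlier work on stratified regression keeps the design fixed. Bickel and Ritov (1991) proved efficiency of the nonparametric MLE for known slope and finitely supported covariates, and constructed $\sqrt n$-consistent slope estimators. Cosslett (2013) gave efficient estimators for two strata. Finite sample results based on overlap are given by Clémençon and Laforgue (2022) and Kleinberg, Saberi, Tan and Velegkas (2026). Fotakis, Kalavasis and Tzamos (2020) study a single truncated sample from a Boolean product. We know of no earlier determination of the dependence on $s$ in (1.3).

The closest precedents for our arguments lie outside statistics. Franks and Reichenbach (2021) show that the scaling of sparse three-way arrays, unlike that of matrices, can be exponentially ill-conditioned. Geometric progressions and determinant bounds for systems of four-term relations appear in Konyagin and Lev (2000). We use both devices, but a direct determinant bound would give only $e^{Cs}$ in (1.4).

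Section 2 finds the linear relations that replace the edges of the overlap graph. Section 3 proves the lower bound. The upper bound follows from an inequality proved in section 4 and an estimator constructed in section 5. They are linked by the quantity

$$\gamma(G)=\inf\{G((c_S-a)^2):\ \operatorname{osc}(c)=1,\ a\in L_2(G)\text{ additive}\}, \tag{1.5}$$

where $\operatorname{osc}(c)=\max c_i-\min c_i$. It is the analogue of the smallest nonzero eigenvalue of Gill and Wellner's matrix $M$.

## 2. Exchanges and identifiability.

Let $X,X'$ be independent with law $G$, and let $J$ be an independent uniformly distributed subset of $\{1,\dots,d\}$. Let $X^J$ take its coordinates in $J$ from $X$ and the rest from $X'$. For fixed $J$, the *exchange* $(X,X')\mapsto(X^J,X^{J^c})$ is an involution preserving $G\times G$. Set

$$\Delta_Jf=f(X)+f(X')-f(X^J)-f(X^{J^c}),\qquad \rho(f)=P(\Delta_Jf\ne0). \tag{2.1}$$

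Additive functions satisfy $\Delta_Ja=0$, so $\rho(f)\le4G(f\ne a)$. The main result of this section is a converse.

**THEOREM 2.1.** *Let $f$ be measurable with values in a countable abelian group. Let $\operatorname{dist}(f)$ be the infimum of $G(f\ne a)$ over additive $a$ whose summands take values in that group. Then, for every $d$ and every product $G$,*

$$\operatorname{dist}(f)\le12200\,\rho(f). \tag{2.2}$$

For $q=(i,j,k,l)\in\{1,\dots,s\}^4$, let $\pi(q)$ be the probability that $X,X',X^J,X^{J^c}$ lie in $D_i,D_j,D_k,D_l$ respectively. Put $r_q=e_i+e_j-e_k-e_l$, where the $e_i$ are the unit vectors of $R^s$.

**COROLLARY 2.1.** *We have $\gamma(G)\le8\delta(G)$, and $G$ is the only product with conditional laws $F_1,\dots,F_s$ if and only if $\delta(G)>0$. In that case the vectors $r_q$ with*

$$\pi(q)\ge\tau\equiv\delta(G)/(12200s^4) \tag{2.3}$$

*span the orthogonal complement of the constant vectors.*

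**REMARK 2.1.** For the group of order two and the uniform law on a grid, checking that $\Delta_Jf=0$ is the diamond test proposed by Dinur and Golubev (2019). Westover, Yu and Zheng (2024) proved (2.2) in that setting with a constant depending on the side length of the grid, and left open the removal of this dependence. Theorem 2.1 removes it. Like them, we follow Bhattacharyya et al. (2010) in combining a local estimate with an induction.

Write $f=\sum_Tf_T$ for the Hoeffding decomposition of a real $f\in L_2(G)$. Here $f_T$ depends only on the coordinates in $T$ and has mean zero in each of them.

**LEMMA 2.1.** *If $\sigma^2=\sum_{|T|\ge2}G(f_T^2)$ is the squared $L_2$ distance from $f$ to the additive functions, then $2\sigma^2\le E(\Delta_Jf)^2\le4\sigma^2$.*

**PROOF.** Given $J$, the variables $\Delta_Jf_T$ are orthogonal. For $T\ne\emptyset$ their second moments are $4(1-1_{[T\subset J]}-1_{[T\subset J^c]})G(f_T^2)$. Averaging over $J$ gives $4(1-2^{1-|T|})G(f_T^2)$. □

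**LEMMA 2.2.** *If $\operatorname{dist}(f)<1/100$, then $\operatorname{dist}(f)\le12\rho(f)$.*

**PROOF.** Assume $\operatorname{dist}(f)>0$. For small $\zeta>0$, choose an additive $a$ such that $\phi=f-a$ satisfies
$$\varepsilon\equiv G(\phi\ne0)\le\operatorname{dist}(f)+\zeta<1/100.$$
Let $B_j$ be the set of $x_j$ for which some $v\ne0$ has $G(\phi=v\mid x_j)>2/3$. Adding this $v$ to $a_j(x_j)$ on $B_j$ lowers $\varepsilon$ by at least $G_j(B_j)/3$. Hence $G_j(B_j)\le3\zeta$.

For $v\ne0$ put
$$u_v=1_{[\phi=v]},\qquad u_{vj}=G(u_v\mid x_j)-G(u_v),\qquad L_v=\sum_ju_{vj}.$$
Let $Q=\sum_vG(L_v^2)=\sum_vG(u_vL_v)$, so that $Q\le\varepsilon$. Off $B_j$ we have $|u_{vj}|\le2/3$, and everywhere $\sum_vu_{vj}^4\le2$. The summands of $L_v$ are independent and centered, so

$$\sum_vG(L_v^4)\le3Q^2+\tfrac49Q+6d\zeta\le\varepsilon/2 \tag{a}$$

for small enough $\zeta$. Hölder's inequality gives $Q\le\varepsilon^{3/4}(\varepsilon/2)^{1/4}\le0.85\varepsilon$. By Lemma 2.1,

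$$E\sum_v(\Delta_Ju_v)^2\ge2(\varepsilon-\varepsilon^2-Q)\ge0.3\varepsilon-2\varepsilon^2. \tag{b}$$

Let $N_1$ count the points among $X,X'$ at which $\phi\ne0$, and let $N_2$ count those among $X^J,X^{J^c}$. Always $\sum_v(\Delta_Ju_v)^2\le N_1^2+N_2^2$. If $N_1,N_2\le1$ and $\Delta_J\phi=0$, the sum vanishes. Since $\Delta_J\phi=\Delta_Jf$ and $P(N_1=2)=P(N_2=2)=\varepsilon^2$, the left side of (b) is at most $2\rho(f)+10\varepsilon^2$. Thus $2\rho(f)\ge0.3\varepsilon-12\varepsilon^2\ge0.18\varepsilon$. □

**PROOF OF THEOREM 2.1.** Write $\rho=\rho(f)$. We may assume $\rho<1/12200$. For a fixed set $K$, let $\rho_K=P(\Delta_Kf\ne0)$. This is the probability that $f(X)+f(X')$ changes when the coordinates in $K$ are swapped. Swaps preserve the law and compose by symmetric difference, so $\rho_K\le\rho_J+\rho_{J\triangle K}$. Averaging over $J$ gives $\rho_K\le2\rho$ for every $K$.

Let $\varepsilon_k$ be the distance from $f$ to the functions additive in the $k$ blocks $x_1,\dots,x_{k-1},(x_k,\dots,x_d)$. Then $\varepsilon_1=0$. Lemma 2.2, applied to these blocks, shows that

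$$\varepsilon_k<1/100\quad\text{implies}\quad\varepsilon_k\le24\rho. \tag{a}$$

Suppose $f$ differs with probability $\varepsilon$ from $\sum_{j<k}a_j(x_j)+h(x_k,\dots,x_d)$. Then $P(\Delta_{\{k\}}h\ne0)\le4\varepsilon+2\rho$. Fixing a suitable value of $X'$, we find that outside a set of this probability $h$ is a function of $x_k$ plus a function of $(x_{k+1},\dots,x_d)$. Hence $\varepsilon_{k+1}\le5\varepsilon_k+2\rho$.

If $\varepsilon_k\le24\rho$, then $\varepsilon_{k+1}\le122\rho<1/100$, and (a) gives $\varepsilon_{k+1}\le24\rho$. By induction, $\operatorname{dist}(f)=\varepsilon_d\le24\rho$. □

**PROOF OF COROLLARY 2.1.** If $\operatorname{osc}(c)=1$, then $|\Delta_Jc_S|\le2$. Lemma 2.1 gives $2\gamma(G)\le4\rho(c_S)\le16G(c_S\ne a)$ for every additive $a$, which is the first claim.

If $\delta(G)=0$, then $\gamma(G)=0$, and by compactness some nonconstant $c$ has $c_S$ a.e. additive. Tilting by $\exp(c_S)$ gives a second product with the same $F_i$. Conversely, such a product $G'$ is equivalent to $G$. The additive function $\log(dG'/dG)$ then equals $c_S$ a.e. for the nonconstant vector $c_i=\log(G'(D_i)/W_i)$, so $\delta(G)=0$.

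Finally, let $c$ be nonconstant. Theorem 2.1, applied in the group generated by the $c_i$, gives
$$\sum_{q:\ r_q\cdot c\ne0}\pi(q)=\rho(c_S)\ge\delta(G)/12200.$$
So some $q$ satisfying (2.3) has $r_q\cdot c\ne0$. □

## 3. A lower bound for stratified regression.

In this section $X=(Z,\epsilon)$ with $Z$ and $\epsilon$ real and independent, and the strata are intervals of values of $Y=Z+\epsilon$.

**THEOREM 3.1.** *Let $s\ge15$ and $0<\delta\le1/(300s)$. There are a partition of the line into $s$ intervals and products $G^t$, $0\le t\le1$, with the following properties.*

*(i) $Z$ is integer valued, $\epsilon$ has a density which is constant between consecutive integers, and $|Z|,|\epsilon|\le Cs^2$.*

*(ii) $\delta(G^t)\ge\delta$, and every stratum has probability at least $1/(300s)$.*

*(iii) There is an interval $I$, a union of strata, such that every estimator $T$ based on $n$ observations satisfies*

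$$\sup_tE_t\big(T-G^t(Y\in I)\big)^2\ge C^{-1}\min\{1,2^{\sqrt{2s}}/(n\delta)\}. \tag{3.1}$$

*This holds for every allocation of the observations to strata, including sequential ones.*

**REMARK 3.1.** The theorem gives the lower bound in (1.4), and it applies all the more when the slope is unknown. For $\delta=1/(300s)$, all the lengths and probabilities specifying the strata and $G^0$ are of polynomial size in $s$. The exponential comes from the pattern in which values of $Y$ share strata.

Let $k\ge2$ be the largest integer with $(2k+1)(k+1)\le s$. Then

$$2k^2\le s<(2k+3)(k+2)<2(k+2)^2. \tag{3.2}$$

Put $M=(2k+1)^4+1$.

**LEMMA 3.1.** *There are integers $a_0,\dots,a_k$, with $(-1)^ia_i\in[20M,21M)$ for $i\le k-2$ and $(-1)^ia_i\in[21M,22M)$ for $i=k-1,k$, having the following property. Let*

$$b_i=2a_{i+1}-a_i,\qquad 0\le i<k. \tag{3.3}$$

*The set $A$ of all the $a_i$ and $b_i$ has $2k+1$ elements. If $v(a_i)=2^{-i}$ and $v(b_i)=0$, then $V(z+z')=v(z)+v(z')$ is a well defined function on $A+A$.*

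**PROOF.** Choose the $a_i$ independently and uniformly in their ranges. Regard the elements of $A$ as distinct linear forms in $(a_0,\dots,a_k)$. There are fewer than $M$ forms $z_1+z_2-z_3-z_4$, and each nonzero one vanishes with probability at most $1/M$. For some choice, therefore, $z_1+z_2=z_3+z_4$ holds only when it is an identity of forms. In particular the elements are distinct. The function $v$ evaluates the forms at $a_i=2^{-i}$, so it respects every such identity. □

We now define the strata. The number $b_i$ has the sign of $a_{i+1}$, and $60M\le|b_i|<66M$. Let $B^-$ and $B^+$ be the sets of negative and positive $b_i$. Each has at least $\lfloor k/2\rfloor$ elements. Put

$$y_-=\min B^-+\min_ia_i,\qquad y_+=\max B^++\max_ia_i.$$

The smallest and largest $a_i$ are $a_{k-1}$ and $a_k$ in some order. A sum of two elements of $A$ lies below $y_-$ exactly when both belong to $B^-$, and above $y_+$ exactly when both belong to $B^+$. Each of $y_-,y_+$ has only one representation, up to order.

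Let $\kappa=60s\delta\le1/5$. Cut the line into left-closed intervals at

$$y_-+\kappa,\qquad\text{every }y\in(A+A)\cap(y_-,y_+],\qquad y_++1-\kappa. \tag{3.4}$$

This gives two *end strata*, and one *middle stratum* for each element of $(A+A)\cap[y_-,y_+]$. Their total number is at most $|A+A|\le s$.

The sums $y=a_i+a_j$ account for $(k+1)(k+2)/2\ge s/5$ middle strata, and none of them equals $y_\pm$. By cutting some of these intervals $[y,y+1)$ into at most five equal parts, we bring the number of strata to exactly $s$.

Let $\mu_0$ give mass $1/2$ to $a_0$ and $1/(4k)$ to each other point of $A$. Let $\mu_t$ be proportional to $e^{tv}\mu_0$. Under $G^t$, take $\epsilon=Z'+U$, where $Z,Z',U$ are independent, $Z$ and $Z'$ have law $\mu_t$, and $U$ is uniform on $(0,1)$. Property (i) is clear.

**LEMMA 3.2.** *Let $w=(4ek)^{-2}$. For $0\le t\le1$, every stratum has $G^t$-probability at least $w/5$, and $\delta(G^t)\ge\kappa w$.*

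**PROOF.** Since $0\le v\le1$, every value of $(Z,Z')$ has probability at least $w$. Every stratum contains the responses arising from some such value and an interval of values of $U$ of length $1/5$. This proves the first claim.

Suppose $c_S=\alpha(Z)+\beta(\epsilon)$ outside a set of probability less than $\kappa w$. Call $u\in(0,1)$ *regular* if equality holds at $(z,z'+u)$ for all $z,z'\in A$. The other values of $u$ have Lebesgue measure less than $\kappa$.

Let $u$ be regular. The points $(z,a_0+u)$ and $(a_0,z+u)$ have the same response. Hence $\beta(z+u)=\alpha(z)+h(u)$ for all $z\in A$, for some number $h(u)$. For $b\in B^-$, the value of $c$ on the lower end stratum is $2\alpha(b)+h(u)$. So $h$ is constant on the regular values, and $\alpha$ has a constant value $p_-$ on $B^-$. Similarly, $\alpha$ has a constant value $p_+$ on $B^+$.

There is a regular $u<\kappa$, and for it $y_-+u$ lies in the lower end stratum. This gives $\alpha(\min a_i)=p_-$. A regular $u>1-\kappa$ gives $\alpha(\max a_i)=p_+$.

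By (3.3), the points $(a_{i+1},a_{i+1}+u)$ and $(a_i,b_i+u)$ have the same response, so

$$2\alpha(a_{i+1})=\alpha(a_i)+\alpha(b_i). \tag{a}$$

Now $\alpha(a_k)=\alpha(b_{k-1})$, because $a_k$ and $b_{k-1}$ have the same sign. Thus (a) gives $\alpha(a_{k-1})=\alpha(a_k)$, that is, $p_-=p_+$. Downward induction in (a) shows that $\alpha$ is constant on $A$. Every stratum contains a point with regular $u$, so $c$ is constant. □

**PROOF OF THEOREM 3.1.** By (3.2), $w\ge1/(60s)$, so Lemma 3.2 gives (ii).

By Lemma 3.1, $dG^t/dG^0$ is proportional to $\exp\{tV(\lfloor Y\rfloor)\}$. This is a.s. constant on each middle stratum, so the sampling laws of those strata do not depend on $t$.

On an end stratum, the sampling laws form an exponential family with statistic $V(\lfloor Y\rfloor)$. This statistic vanishes unless $\lfloor Y\rfloor=y_\pm$, where it is at most $2^{1-k}$. Under $G^0$, that part of the stratum has probability $2\kappa(4k)^{-2}$, and the rest has probability at least $\lfloor k/2\rfloor^2(4k)^{-2}$. For $0\le t\le1$, the conditional variance of the statistic is therefore at most

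$$4^{1-k}\,\frac{2e^{1/2}\kappa}{\lfloor k/2\rfloor^2}\le C_0\,\delta\,2^{-\sqrt{2s}}\equiv\iota, \tag{a}$$

by (3.2), with $C_0$ absolute. One observation from any stratum thus contributes at most $\iota t^2/2$ to the Kullback–Leibler divergence between parameters $0$ and $t$. By the chain rule, the total under any allocation is at most $n\iota t^2/2$. Choose $t^2=\min\{1,1/(n\iota)\}$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation.

Let $I$ be the interval from $2a_0$ up to, but excluding, the next element of $A+A$. Since $V(2a_0)=2$, the sum $2a_0$ has no other representation, and $G^t(Y\in I)=\mu_t(a_0)^2$. The odds of $a_0$ under $\mu_t$ are at least $e^{t/2}$, so

$$G^t(Y\in I)-G^0(Y\in I)\ge\mu_t(a_0)-\tfrac12\ge\tfrac12\tanh(t/4)\ge t/9.$$

Under one of the two laws, $T$ therefore errs by at least $t/18$ with probability at least $1/4$. This proves (3.1). □

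## 4. An inequality between margin and information.

We now show that, when no stratum is very small, the example has the worst possible order of exponent.

**THEOREM 4.1.** *For every design with $s$ strata and every product $G$ with $W_*>0$,*

$$\gamma(G)\ge e^{-C\sqrt s}\,W_*\,\delta(G). \tag{4.1}$$

**REMARK 4.1.** This is a stability theorem of the type of Friedgut, Kalai and Naor (2002), who treated Boolean functions on the discrete cube. It says that if a function with $s$ values is very nearly additive in $L_2$, then new values, not all equal, make it exactly additive outside a small set. The bound is uniform in the values, the factors and $d$.

The first lemma is an approximate form of the covering lemma of Ruzsa (1999). Given $\eta>0$, call a set of reals *separated* if its elements differ pairwise by more than $2\eta$.

**LEMMA 4.1.** *Let $B$ be a nonempty separated set. Suppose that for all $i\le s$ and $b\in B$, the number $t_i+b$ is within $\eta$ of one of $c_1,\dots,c_s$. Then there is a set $P$ with $|P|\le s/|B|$ such that every $t_i$ is within $2\eta$ of $P+B-B$.*

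**PROOF.** Assign to each pair $(i,b)$ an index of a nearby value of $c$. For fixed $i$, these $|B|$ indices are distinct. Take a maximal family of $i$'s with disjoint index sets, and let $P$ consist of their $t_i$. Every $i$ shares an index with a member of the family, so $|t_i+b-p-b'|\le2\eta$ for some $p\in P$ and $b,b'\in B$. □

**LEMMA 4.2.** *Let $L$ be an integer matrix with $N$ columns whose minors are at most $\Lambda\ge1$ in absolute value. For every $y\in R^N$ there is $y^*$ with $Ly^*=0$ and $\|y-y^*\|_\infty\le N\Lambda\|Ly\|_\infty$.*

**PROOF.** We may assume $L\ne0$. Take a nonsingular submatrix of maximal order. By Cramer's rule, its inverse has entries bounded by $\Lambda$. Alter $y$ in the columns of this submatrix so that the corresponding rows of $L$ annihilate the result. Those rows span the row space. □

**PROOF OF THEOREM 4.1.** Assume $\delta(G)>0$ and fix a nonconstant $c$. Let $a=\sum a_j$ be the $L_2$ projection of $c_S$ on the additive functions, and let $\sigma^2=G((c_S-a)^2)>0$. Write $a_K=\sum_{j\in K}a_j$. With $\tau$ as in (2.3), so that $\tau\le W_*$, put

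$$\eta=16s\sigma/\sqrt{\tau W_*}.$$

Fix $s-1$ quadruples satisfying (2.3) whose vectors $r_q$ span the complement of the constants. Call them *basic*.

We shall construct $y\in R^N$ with $N\le4s$, integer vectors $h_1,\dots,h_s$, and an integer matrix $L$ such that:

(a) $\|h_i\|_1\le6$ and $|c_i-h_i\cdot y|\le5\eta$ for all $i$;

(b) $\|Ly\|_\infty\le24\eta$, and the row space of $L$ contains $h_i+h_j-h_k-h_l$ for each basic $(i,j,k,l)$;

(c) all minors of $L$ are at most $\Lambda=24^{4\lceil\sqrt s\rceil}$ in absolute value.

These suffice. For the $y^*$ of Lemma 4.2, the vector $(h_i\cdot y^*)_i$ is orthogonal to every basic $r_q$, and so is constant. Hence $\operatorname{osc}(c)\le(10+288N\Lambda)\eta$, which gives (4.1).

*Witnesses.* Form a random list $\mathcal L$ by the following independent draws. For each basic $q$, draw $(X,X',J)$ conditionally on the event defining $\pi(q)$, and list the four points $X,X',X^J,X^{J^c}$. For each $i$, also draw and list a point $z_i$ with law $F_i$.

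The list has at most $5s$ points. Each has density at most $1/\tau$ with respect to $G$, and each $z_i$ has density at most $1/W_*$. Let $\mathcal L'$ be an independent copy of the list; the symbols $z_i$ always refer to $\mathcal L$.

A *$K$-hybrid* of a listed point $w$ takes its coordinates in $K$ from $w$ and the others from some $z_i$. Either $w=z_i$ or the two are independent, so a hybrid has density at most $1/(\tau W_*)$.

Call $x$ *good* if $|c_{S(x)}-a(x)|\le\eta$. By Chebyshev's inequality, a listed point or hybrid fails to be good with probability at most $1/(256s^2)$. Any prescribed collection of at most $15s^2$ of them is therefore entirely good with probability greater than $15/16$.

Call $K$ *rich* if, with probability at least $1/4$, the set $a_K(\mathcal L)$ has a separated subset of size at least $\sqrt s$. This property is not random. The empty set is not rich.

*Case 1: some $K$ and its complement are both rich.* With probability at least $1/16$, there are separated sets $B_1\subset a_K(\mathcal L)$ and $B_2\subset a_{K^c}(\mathcal L')$ of size $\lceil\sqrt s\rceil$. We can therefore fix such an outcome in which the points of $\mathcal L$, their $K$-hybrids, and the $K^c$-hybrids of points of $\mathcal L'$ are all good.

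Lemma 4.1 applies to the numbers $a_{K^c}(z_i)$ with $B_1$, and to the numbers $a_K(z_i)$ with $B_2$. It yields sets $P_1,P_2$ of size at most $\sqrt s$. Since $z_i$ is good, $c_i$ is within $5\eta$ of

$$P_1+B_1-B_1+P_2+B_2-B_2.$$

Let $y$ list the elements of the four sets, so that $N\le4\lceil\sqrt s\rceil$. Let $h_i$ record the coefficients in the approximation to $c_i$. Then (a) holds.

Take as rows of $L$ the vectors $h_i+h_j-h_k-h_l$ for the basic quadruples. The four witnesses of a basic $q$ are good and $\Delta_Ja=0$, so $|r_q\cdot c|\le4\eta$. This gives (b). Each row has $\ell_1$ norm at most $24$, so Hadamard's inequality gives (c).

*Case 2: there is no such $K$.* Then the coordinates can be partitioned into sets $K_0,K_1,K_2$, with $|K_0|\le1$ and neither $K_1$ nor $K_2$ rich. If no set is rich, let $K_1$ contain all the coordinates. Otherwise take a minimal rich set $K$ and $j\in K$, and use $\{j\}$, $K\setminus\{j\}$, $K^c$.

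For $\nu=1,2$, let $B_\nu$ be a largest separated subset of $a_{K_\nu}(\mathcal L)$. With probability at least $1/2$, both have size less than $\sqrt s$. Fix such an outcome in which the points of $\mathcal L$ and their $K_1$- and $K_2$-hybrids are good. By symmetry assume $m\equiv|B_1|\ge|B_2|$. By maximality, every element of $a_{K_\nu}(\mathcal L)$ is within $2\eta$ of $B_\nu$.

Apply Lemma 4.1 to the numbers $a_{K_1^c}(z_i)$ and $B_1$. We obtain a set $P$ with $|P|\le s/m$ such that each $c_i$ is within $5\eta$ of $P+B_1-B_1+B_1$. Let $y$ list the elements of $P$, $B_1$ and $B_2$, so that

$$N\le s/m+2m\le3s/m.$$

Then (a) holds with vectors $h_i$ whose $P$-part is a unit vector and whose remaining part, the *$B$-part*, has $\ell_1$ norm at most $3$.

Consider the four witnesses of a basic quadruple. Since $|K_0|\le1$, we can pair $X$ with one of $X^J,X^{J^c}$, and $X'$ with the other, so that paired points agree on $K_0$. For each pair $(w,\tilde w)$, the difference $a(w)-a(\tilde w)$ is within $8\eta$ of an element of $B_1-B_1+B_2-B_2$. Write this element as $g\cdot y$, where $g$ is an integer vector with zero $P$-part and $\|g\|_1\le4$. Include in $L$ the row

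$$h_{S(w)}-h_{S(\tilde w)}-g.$$

Its product with $y$ is at most $10\eta+2\eta+8\eta$ in absolute value.

If $g$ and $g'$ belong to the two pairs, include also the row $g+g'$. Since $\Delta_Ja=0$, we have $|(g+g')\cdot y|\le16\eta$. The three rows sum to $h_i+h_j-h_k-h_l$, so (b) holds.

It remains to check (c). The $P$-part of every row is zero or a difference of two unit vectors. The $P$-columns thus form the incidence matrix of a directed graph, all of whose minors are $0$ or $\pm1$. The $B$-part of every row has $\ell_1$ norm at most $10$.

Consider a square submatrix with $\ell$ $B$-columns, where $1\le\ell\le2m$. Expanding those columns in unit vectors bounds the determinant by the product of their $\ell_1$ norms. These norms sum to at most $10N\le60s/\ell$. By the inequality of arithmetic and geometric means, the determinant is at most

$$(60s/\ell^2)^\ell\le\exp\big(2\sqrt{60s}/e\big)\le\Lambda$$

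in absolute value. This proves (c). □

## 5. Estimation of $W$ and $G$.

Suppose $n=2sm$, and let $X_{i1},\dots,X_{i,2m}$ be the sample from $F_i$. For every $i,j$ and every $p\le m$, apply an independent random exchange to $(X_{ip},X_{j,m+p})$. For $q=(i,j,k,l)$, let $N_q$ count the values of $p$ for which the resulting pair lies in $D_k\times D_l$. Then $N_q$ is binomial with mean

$$\mu_q=m\pi(q)/(W_iW_j).$$

Put $q^*=(k,l,i,j)$. Exchanges are measure preserving involutions, so $\pi(q^*)=\pi(q)$. When $\pi(q)>0$ this gives

$$r_q\cdot\log W=\log(\mu_{q^*}/\mu_q). \tag{5.1}$$

This is a detailed balance relation of the kind familiar for recombination; see Rabinovich, Sinclair and Wigderson (1992).

Let $\omega_q=\min(N_q,N_{q^*})$, and let $\hat c$ be the minimizer of least norm of

$$\sum_{q:\ \omega_q>0}\omega_q\big(r_q\cdot c-\log(N_{q^*}/N_q)\big)^2. \tag{5.2}$$

Define $\hat W_i=e^{\hat c_i}/\sum_je^{\hat c_j}$.

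**THEOREM 5.1.** *If $G$ is a product with $\gamma=\gamma(G)>0$, then*

$$E\|\hat W-W\|_1^2\le136\,s^9/(n\gamma). \tag{5.3}$$

Together with Theorem 4.1 and $\|\hat W-W\|_1\le2$, this proves the upper bound in Theorem 1.1.

**REMARK 5.1.** Let $\mathbb F_{ni}$ be the empirical measure of sample $i$, and put $\hat G=\sum\hat W_i\mathbb F_{ni}$. In the supremum norm over any class of measurable sets,
$$\|\hat G-G\|\le\|\hat W-W\|_1+\sum_iW_i\|\mathbb F_{ni}-F_i\|.$$
So estimating $G$ adds only ordinary one-sample errors.

**PROOF OF THEOREM 5.1.** Put $c=\hat c-\log W$. By (5.1), the residuals in (5.2) at $\log W$ are
$$\xi_q=\log(N_q/\mu_q)-\log(N_{q^*}/\mu_{q^*}).$$
Since $x\log^2x\le(x-1)^2$ for $x>0$,

$$\omega_q\xi_q^2\le2(N_q-\mu_q)^2/\mu_q+2(N_{q^*}-\mu_{q^*})^2/\mu_{q^*}.$$

Weighted least squares is an orthogonal projection, so

$$E\sum_q\omega_q(r_q\cdot c)^2\le E\sum_{q:\ \omega_q>0}\omega_q\xi_q^2\le4s^4. \tag{a}$$

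Lemma 2.1 gives $\sum_q\pi(q)(r_q\cdot c)^2\ge2\gamma\operatorname{osc}(c)^2$. Call $q$ *frequent* if $\pi(q)\ge\gamma/(4s^4)$. The other quadruples contribute at most $\gamma\operatorname{osc}(c)^2$ to this sum.

Let $\mathcal E$ be the event that $N_q\ge m\pi(q)/2$ for all frequent $q$. Since $\mu_q\ge m\pi(q)$, Chebyshev's inequality gives $P(\mathcal E^c)\le16s^8/(m\gamma)$. The set of frequent quadruples is closed under $q\mapsto q^*$, so on $\mathcal E$,

$$\sum_q\omega_q(r_q\cdot c)^2\ge\tfrac12m\gamma\operatorname{osc}(c)^2. \tag{b}$$

From (a) and (b),

$$E\min\{1,\operatorname{osc}(c)^2\}\le(8s^4+16s^8)/(m\gamma)\le17s^8/(m\gamma).$$

Finally, $\hat W_i\ge e^{-\operatorname{osc}(c)}W_i$ for every $i$, so $\|\hat W-W\|_1\le2\min\{1,\operatorname{osc}(c)\}$. Substituting $m=n/(2s)$ gives (5.3). □

## 6. Examples and comparisons.

**EXAMPLE 6.1. (Overlapping strata).** Let $G$ be unrestricted and let the $D_i$ overlap. The counterpart of the margin is

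$$\delta^*=\min_B\ G\Big(\bigcup_{i\in B}D_i\ \cap\ \bigcup_{i\notin B}D_i\Big),$$

where $B$ runs over the nonempty proper subsets of $\{1,\dots,s\}$. Gill and Wellner's graph is connected exactly when $\delta^*>0$. The pairs with $G(D_i\cap D_j)\ge\delta^*/s^2$ then form a connected graph, and the Cauchy–Schwarz inequality along a path gives

$$\sum_{i,j}G(D_i\cap D_j)(c_i-c_j)^2\ge\delta^*s^{-3}\operatorname{osc}(c)^2.$$

The proof of Theorem 5.1 applies with $e_i-e_j$ in place of $r_q$, and with the number of points of sample $i$ lying in $D_j$ in place of $N_q$. It estimates $W/\sum W_i$ with risk at most $s^C/(n\delta^*)$. By Theorem 3.1, no such polynomial bound extends to identification by independence.

**EXAMPLE 6.2. (Two strata).** Let $s=2$, as in Jewell's design with known slope. The variable $\Delta_J1_{D_1}$ is integer valued, so Theorem 2.1 and Lemma 2.1 give

$$\delta(G)/12200\le\rho(1_{D_1})\le E(\Delta_J1_{D_1})^2\le4\gamma(G).$$

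By Theorem 5.1, the population share $W_1$ is estimated with mean squared error at most $C/(n\delta(G))$. This holds for any number of independent factors, with no further condition on $W_*$.

**EXAMPLE 6.3. (Strata that leave gaps).** Gill and Wellner's formulation also allows disjoint intervals that do not cover the line. Fix $k\ge2$ and use the construction of section 3 with $\kappa=1/5$ and no subdivision. Sample only from the two end strata and from the strata of the sums $2a_{i+1}$, $0\le i<k$, and $a_0+z$, $z\in A$. There are at most $3k+3$ of these, each of probability at least $1/(Ck^2)$.

The proof of Lemma 3.2 used only these strata to show that $\alpha$ and $\beta$ are constant. Hence $G^t$ is still identified among products with the same null sets, and the margin, computed on the sampled region, is at least $1/(Ck^2)$. The proof of Theorem 3.1 gives the risk bound $C^{-1}\min\{1,4^k/n\}$.

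The required sample size is now exponential in the number of sampled strata. The square root in (1.4) therefore depends on the assumption that the strata cover the space.
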